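# Maximal Constrained Stabilization with Bounded Acceleration: Rounded Obstacles and the Critical Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one continuous controller with bounded acceleration can prevent every avoidable collision. We consider fully actuated second-order systems without potential forces on a Riemannian manifold, such as the $n$-sphere, with a bounded, connected, Lipschitz free space. If the obstacles satisfy a uniform interior ball condition, then below some positive speed a single smooth feedback prevents every avoidable collision and stabilizes the target almost globally on the resulting safe set. For a class that includes all $C^1$ boundaries and disjoint convex obstacles in $\mathbb R^n$, the ball condition is also necessary, even for time-varying and dynamic controllers. For well-separated convex obstacles in a Euclidean ball, the critical speed is exactly $\sqrt{2ar}$, where $a$ bounds the norm of the acceleration and $r$ is the interior ball radius. This value is asymptotically exact for narrow conic constraints on the $n$-sphere. If the input set is a box, one isolated strictly convex obstacle in $\mathbb R^n$ makes the critical speed zero.

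## I. Introduction

Attitude control with pointing restrictions and obstacle avoidance both require stabilizing a second-order system under position constraints. With bounded actuators, some initial states make a collision inevitable [1]. The remaining states form the viability kernel [2], the largest set on which a controller can be safe.

In [3], Sawant and Tayebi obtain safety from all initial velocities and almost global stability on the $n$-sphere, using a damping gain that is unbounded near the constraints. They leave open how to respect input bounds, and how far their smoothness and separation assumptions can be relaxed.

Several methods do respect input bounds. In [4], a navigation function with damping is safe on an energy sublevel set. In [5], a continuous safety filter preserves a set built from overlapping balls. In [6], a braking-distance barrier is made less restrictive by optimizing a separating hyperplane, and in [7] the constant accelerations that avoid a disk are characterized. Reachability methods [8] describe the whole kernel, but their optimal feedback is in general discontinuous. Topological obstructions to continuous safe feedback are given in [9]. To our knowledge, it has not been determined when continuous feedback can achieve the whole kernel.

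In this work, we show that the answer depends on the speed and on how sharp the obstacles are.

- For bounded, connected, Lipschitz free spaces whose obstacles satisfy a uniform interior ball condition, one smooth feedback achieves the whole kernel below some positive speed, with almost global stability (Theorem 2). The obstacles need not be star-shaped or separated.
- If every boundary point is blunt or salient, as defined in Section III, the ball condition is necessary, even for safety alone (Theorem 4).
- The critical speed is $\sqrt{2ar}$ for well-separated convex obstacles in a Euclidean ball (Corollary 1), and asymptotically for narrow cones on $\mathbb S^n$ (Proposition 2). At this speed the stopping distance equals $r$.

## II. Notations and preliminaries

Let $Q$ be a complete, connected, smooth Riemannian manifold of dimension $n\ge2$, with covariant derivative $D_t$ along curves. Points of $\mathbb R^n$ are written $x=(x',x_n)$. The support function of a compact set $\mathcal K\subset\mathbb R^n$ is $\sigma_{\mathcal K}(p)=\max_{y\in\mathcal K}p\cdot y$.

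**Rounded sets:** A closed set is *$r$-rounded* if each of its boundary points belongs to a closed geodesic ball of radius $r$ contained in the set. It is *rounded* if this holds for some $r>0$. Compact domains with $C^2$ boundary are rounded, and so are their finite unions.

**Lower derivative:** For a locally Lipschitz function $H$, define in any chart
$$H_\circ(\xi;w)=\liminf_{\xi'\to\xi,\ t\downarrow0}\frac{H(\xi'+tw)-H(\xi')}{t}.\tag{1}$$
This is lower semicontinuous in $(\xi,w)$, and is concave, continuous and positively homogeneous in $w$. Along $C^1$ curves, $\frac{d}{dt}H(\xi)\ge H_\circ(\xi;\dot\xi)$ almost everywhere [10].

**Semiconcavity:** A continuous function $H$ is semiconcave if, locally in charts,
$$H\big(\tfrac{\xi_++\xi_-}{2}\big)\ge\tfrac12\big(H(\xi_+)+H(\xi_-)\big)-C|\xi_+-\xi_-|^2.$$
Minima of uniformly semiconcave functions are semiconcave. For such functions, $H_\circ$ is the one-sided directional derivative [11].

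**Navigation functions:** On a compact connected smooth manifold with boundary, every interior point is the only local minimum of some smooth Morse function into $[0,1]$ that equals $1$ exactly on the boundary [12].

## III. Problem statement

Consider the system
$$\dot x=v,\qquad D_tv=u,\qquad |u|\le a,\tag{2}$$
also written $\dot\xi=f(\xi,u)$ with $\xi=(x,v)\in TQ$. On $\mathbb S^n$ it reads $\dot v=u-|v|^2x$, with $u$ and $v$ tangent to the sphere. A *trajectory* is a solution of (2) with a measurable input.

The free space is an open set $\mathcal M\subset Q$. The unsafe set is $\mathcal U=Q\setminus\mathcal M$, and $d(x)=\operatorname{dist}(x,\mathcal U)$. The following assumption holds throughout.

**Assumption 1.** The set $\mathcal M$ is connected, with compact closure and nonempty boundary. Every $z\in\partial\mathcal M$ is the center of normal coordinates in which, near $z$, one has $\mathcal M=\{x_n>h(x')\}$ with $h$ Lipschitz.

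We call $z$ *blunt* if $h$ can be chosen with Lipschitz constant less than $1$. We call $z$ *salient* if there are linearly independent unit vectors $\nu_+,\nu_-$ such that $\nu_\pm\cdot x\le o(|x|)$ for $x\in\mathcal U$. All points of a $C^1$ boundary are blunt. Every boundary point of an isolated convex obstacle in $\mathbb R^n$ is blunt or salient.

A state is *savable* if some trajectory from it remains in $\mathcal M$ for all $t\ge0$. Let
$$\mathcal V_c=\{(x,v)\text{ savable}:\ |v|<c\}.\tag{3}$$
We say that *maximal stabilization is possible at speed $c$* if $\mathcal V_c$ is open and, for every $x_d\in\mathcal M$, there is a smooth feedback on $\mathcal V_c$ with $|u|\le a$ such that:

1. Solutions starting in $\mathcal V_c$ exist and remain in $\mathcal V_c$ for all $t\ge0$.
2. The point $(x_d,0)$ is asymptotically stable and attracts all of $\mathcal V_c$ except a set of measure zero.

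The negative results concern a much weaker requirement.

**Definition 1.** A *continuous strategy* on $\mathcal V_c$ assigns to each $\xi\in\mathcal V_c$ a trajectory $\gamma_\xi$ from $\xi$ that remains in $\mathcal M$, with $(\gamma_\xi(t),\dot\gamma_\xi(t))$ continuous in $(\xi,t)$. The *critical speed* $c_*$ is the supremum of the $c$ for which such a strategy exists, or $0$ if there is none.

Any safe controller whose solutions depend continuously on the initial state defines such a strategy, whether it is static, time-varying or dynamic. Convergence is not required.

**Remark 1.** Consider a head-on approach to a disk of radius $r$ in the plane, from distance $X$ to its center, with stopping distance $L>r$. If $2\sqrt{rL}<X<r+L$, straight braking fails, but swerving to either side succeeds (see Appendix H). A continuous controller cannot pass from one side to the other as the initial state varies.

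## IV. Generic feedback control design

Let $c_1,s_0>0$. A locally Lipschitz function $H$ on $\{x\in\mathcal M,\ |v|<c_1\}$ is an *exact barrier up to speed $c_1$* if it has the following properties:

- **H1.** $\min\{s_0,\,d(x)-|v|^2/(2a)\}\le H(x,v)\le\min\{s_0,d(x)\}$, and $H>0$ on $\mathcal V_{c_1}$.
- **H2.** $H(x,\lambda v)\ge H(x,v)$ for $0<\lambda\le1$.
- **H3.** If $H(\xi)>0$, some $u$ with $|u|\le a$ satisfies $H_\circ(\xi;f(\xi,u))\ge0$.

Fix $c<c_1$. Truncating $H$ from above preserves these properties with a smaller $s_0$, so we assume $c^2+as_0<c_1^2$. Put $\mathcal D=\{H>0,\ |v|<c\}$.

Preserving $H$ can take the entire input and leave nothing for braking. We therefore evaluate $H$ at an increased speed. For $\xi\in\mathcal D$ with $v\ne0$, define $B(\xi)\in(0,s_0]$ by
$$H(S_{B(\xi)}\xi)=B(\xi),\qquad S_s(x,v)=\Big(x,\sqrt{1+as/|v|^2}\;v\Big),\tag{4}$$
and set $b=aB/(|v|^2+aB)$.

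**Lemma 1.** The function $B$ is well defined and locally Lipschitz, and $B\le H$. There is a smooth feedback $u_1$ on $\mathcal D\cap\{v\ne0\}$ such that
$$|u_1|<a,\qquad B_\circ(\xi;f(\xi,u_1))>-B^2,\qquad \langle u_1,v\rangle<-\tfrac12ab|v|.\tag{5}$$

*Proof.* See Appendix A. ∎

Let $\psi:\mathcal M\to(0,\infty)$ be a smooth Morse function that tends to $0$ at $\partial\mathcal M$, has finitely many critical points, and has $x_d$ as its only local maximum. We also require
$$|\nabla\psi|\le k,\qquad k\le a/8,\qquad 2k\max d<\min\{c^2,as_0\}.\tag{6}$$
Such a function is constructed in Appendix B. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The control law is
$$u=\chi\Big(\frac{|v|^2}{\psi}\Big)\Big(\nabla\psi-\frac{a}{2c}v\Big)+\Big(1-\chi\Big(\frac{|v|^2}{\psi}\Big)\Big)u_1.\tag{7}$$
The first term is the potential-plus-damping law of [4]. The second brings every other state of $\mathcal D$ into the region where that law is safe.

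**Theorem 1.** Let $H$ be an exact barrier up to speed $c_1$, and let $c<c_1$. Then $\mathcal V_c=\mathcal D$, and (7) achieves maximal stabilization at speed $c$. Every solution converges to one of finitely many hyperbolic equilibria.

*Proof.* See Appendix B. ∎

## V. Construction of exact barriers

The natural candidate is the value function used in reachability analysis [8],
$$H(\xi)=\min\Big\{\ell,\ \sup_\gamma\inf_{t\ge0}d(\gamma(t))\Big\},\tag{8}$$
where $\gamma$ ranges over trajectories from $\xi$. The difficulty is H3, which can fail when two different maneuvers are optimal.

Averaging two inputs frees some control authority, because the input ball is strictly convex. At low speed, this gain outweighs the clearance lost by averaging the two paths around a rounded obstacle. This holds however many obstacles the paths graze.

**Theorem 2.** Suppose that $\mathcal U$ is rounded. There is $\ell>0$, depending only on $Q$ and $\mathcal M$, such that (8) is an exact barrier up to speed $\sqrt{a\ell}$. Consequently, maximal stabilization is possible at every speed $c<\sqrt{a\ell}$.

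*Proof.* See Appendix D. ∎

In Euclidean space, a two-sided ball condition gives an explicit barrier and an explicit speed. Let $\bar d(x)=d(x)-\operatorname{dist}(x,\mathcal M)$ be the signed distance, and define
$$\hat H(x,v)=\min_{t\ge0}\big\{\bar d(x+tv)+\tfrac12at^2\big\}.\tag{9}$$
This formula is in the spirit of Krasovskii's extremal aiming, where a unique extremal direction gives a continuous strategy [13].

**Theorem 3.** Let $Q=\mathbb R^n$, let $\mathcal U$ be $r$-rounded, and let $\overline{\mathcal M}$ be $R$-rounded. If $c^2<a\min\{2r,R\}$, then $\mathcal V_c=\{\hat H>0,\ |v|<c\}$, and maximal stabilization is possible at speed $c$.

*Proof.* See Appendix E. ∎

## VI. Limits of continuous feedback

**Theorem 4.** If $\partial\mathcal M$ has a salient point, then $c_*=0$. If every point of $\partial\mathcal M$ is blunt or salient, the following statements are equivalent:

1. The set $\mathcal U$ is rounded.
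2. Maximal stabilization is possible at some positive speed.
3. $c_*>0$.

*Proof.* See Appendix F. ∎

For example, a $C^1$ boundary that is somewhere of the form $x_n=-|x'|^{3/2}$ has critical speed zero.

The next result applies to any compact convex input set $\mathcal A\subset\mathbb R^n$ lying between the balls of radii $a_->0$ and $a_+$ about the origin. Savable states and $c_*$ are then defined with $u\in\mathcal A$.

**Theorem 5.** Let $Q=\mathbb R^n$, let $0<\tau<c_*/a_+$, and put $L=\tau^2/2$. Let $\mathcal O\subset\mathcal U$ be a nonempty compact set at distance more than $11La_+^2/a_-$ from $\mathcal U\setminus\mathcal O$. Then, for some compact convex set $\mathcal K$,
$$\operatorname{conv}\mathcal O=\mathcal K+L\mathcal A.\tag{10}$$

*Proof.* See Appendix G. ∎

Conditions of the form (10) are known in linear pursuit games as complete sweeping. Here the condition is forced by continuity of the controller.

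**Corollary 1.** Let $Q=\mathbb R^n$.

1. Let $|u|\le a$, and let $\mathcal M$ be an open ball with finitely many convex bodies removed. Let $r$ be the largest radius for which all the bodies are $r$-rounded, or $0$ if there is none. Suppose they are more than $11r$ from one another and from the outer boundary. Then
$$c_*=\sqrt{2ar},$$
and maximal stabilization is possible at every speed below $c_*$.
2. If $\mathcal A$ is a polytope and $\mathcal U$ contains a strictly convex body at positive distance from the rest of $\mathcal U$, then $c_*=0$.

*Proof.* In the first case, if $r>0$, the set $\overline{\mathcal M}$ is $5r$-rounded, so Theorem 3 applies whenever $c^2<2ar$. If $c_*^2>2ar$, Theorem 5 applies with $aL$ slightly larger than $r$. Each body is then $aL$-rounded, a contradiction. In the second case, $c_*>0$ would give (10) for small $L$, and the boundary of the body would contain a segment. ∎

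For $C^2$ bodies, $r$ is the smallest principal radius of curvature, by Blaschke's rolling theorem [14]. With $a=5\ \mathrm{m/s^2}$ and $r=0.1\ \mathrm m$, the critical speed is only $1\ \mathrm{m/s}$.

## VII. Application to constrained attitude stabilization

### A. Full attitude control with bounded torque

Consider the rigid body
$$\dot{\mathbf R}=\mathbf R\boldsymbol\omega^\times,\qquad \mathbf J\dot{\boldsymbol\omega}=-\boldsymbol\omega\times\mathbf J\boldsymbol\omega+\boldsymbol\tau,\qquad \boldsymbol\tau^\top\mathbf J^{-1}\boldsymbol\tau\le a^2.$$
Impose finitely many pointing constraints $\mathbf g_i^\top\mathbf R\mathbf b_i<\cos\theta_i$, with unit vectors $\mathbf g_i,\mathbf b_i$ and $0<\theta_i<\pi$. The forbidden zones may overlap. Let $\mathcal M$ be a connected component of the allowed set.

**Proposition 1.** Suppose that the gradients of the active constraints are linearly independent at every point of $\partial\mathcal M$. Then maximal stabilization is possible at all sufficiently small speeds, where $|v|^2=\boldsymbol\omega^\top\mathbf J\boldsymbol\omega$.

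*Proof.* The system is (2) on $\mathrm{SO}(3)$ with the kinetic energy metric. Independence gives Assumption 1. Each forbidden zone is a compact domain with smooth boundary, so $\mathcal U$ is rounded and Theorem 2 applies. ∎

### B. Conic constraints on the $n$-sphere

**Proposition 2.** Let $Q=\mathbb S^n$, and let $\mathcal U$ be the union of closed caps of angular radius $r$ about finitely many fixed, distinct points. Then $c_*/\sqrt{2ar}\to1$ as $r\to0$. For each $\theta\in(0,1)$ and all sufficiently small $r$, maximal stabilization is possible at speed $\theta\sqrt{2ar}$.

*Proof.* See Appendix H. ∎

## VIII. Conclusion

Among rounded obstacles and at sufficiently low speed, an acceleration bound can be met by smooth, almost globally stabilizing feedback without giving up any savable state. For boundaries made of blunt and salient points, roundedness is exactly the required regularity.

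The speed in Theorem 2 is not explicit, and the feedback uses a global navigation function and a partition of unity. We have not determined the critical speed for wide cones on $\mathbb S^n$, or whether roundedness is necessary near acute corners of the free space. Potential forces are not treated.

## Appendix

### A. Proof of Lemma 1

Put $\Psi(\xi,s)=H(S_s\xi)-s$. By H2,
$$\Psi(\xi,s')\ge\Psi(\xi,s)+s-s',\qquad 0\le s'\le s\le s_0.\tag{11}$$
The function $\Psi$ is locally Lipschitz, and $\Psi(\xi,0)>0\ge\Psi(\xi,s_0)$. Its root $B$ is therefore unique and locally Lipschitz. Property H2 gives $B\le H$.

Fix $\xi$, and put $s=B(\xi)$, $\hat\xi=S_s\xi=(x,\hat v)$, $\rho=|v|/|\hat v|$ and $e=v/|v|$. Let $\hat u=\hat u_\parallel e+\hat u_\perp$ be the input given by H3 at $\hat\xi$, with $\hat u_\perp\perp e$. Define
$$u=\rho^2\hat u_\perp-\mu e,\qquad \mu=\sqrt{a^2-\rho^4|\hat u_\perp|^2}.$$
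Then $|u|=a$, $\mu\ge|\hat u_\parallel|$, and $\mu\ge a\sqrt{1-\rho^4}\ge a(1-\rho^2)=ab$.

Differentiating $\hat v=\sqrt{|v|^2+as}\,e$ with $s$ frozen gives $D_t\hat v=\rho(\hat u_\perp-\mu e)$. Since $\dot x=\rho\hat v$,
$$DS_s(\xi)f(\xi,u)=\rho f(\hat\xi,\hat u)+\rho(\mu+\hat u_\parallel)(0,-e).$$
By H3 and H2, $H_\circ(\hat\xi;\cdot)$ is nonnegative on both summands, and hence on their sum.

Thus, for every $\delta>0$, one has $\Psi(\xi'+tf(\xi,u),B(\xi'))\ge-\delta t$ when $\xi'$ is near $\xi$ and $t>0$ is small. By (11), $B(\xi'+tf(\xi,u))\ge B(\xi')-\delta t$. Hence $B_\circ(\xi;f(\xi,u))\ge0$.

Shortening $u$ slightly gives an input satisfying (5). These conditions are open in $(\xi,u)$ and convex in $u$. As in Artstein's argument [15], a partition of unity yields a smooth selection. ∎

### B. Proof of Theorem 1

*1) Construction of $\psi$.* By Assumption 1 and a partition of unity, there is a smooth vector field pointing strictly into $\mathcal M$ along its boundary. Smoothing the flow time from $\partial\mathcal M$ gives a smooth cross-section inside $\mathcal M$, and the region between it and $\partial\mathcal M$ is a product collar. Hence $\mathcal M$ is diffeomorphic to the interior of a compact smooth manifold with boundary.

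Take a navigation function $\varphi$ with minimum at $x_d$, and set $\psi=g(1-\varphi)$, where $g(0)=0$ and $0<g'\le1$ on $(0,1]$. The level sets of $\varphi$ in $\mathcal M$ are compact, so $g'$ can be chosen small enough for (6). Integrating along a shortest geodesic to $\mathcal U$ gives $\psi\le kd$.

*2) Low energy.* Let $E=|v|^2/2-\psi$. On $\{E\le0\}$, (6) gives $|v|^2\le ad/4$ and $|v|^2<\min\{c^2,as_0\}$. By H1, this set lies in $\mathcal D$.

If also $v\ne0$, then (4) and H1 give $B\ge\min\{s_0,\,7d/8-B/2\}$. Thus $aB\ge|v|^2$ and $b\ge1/2$. By (5),
$$\langle u_1-\nabla\psi,v\rangle\le-a|v|/8.$$
Both inputs combined in (7) therefore give $\dot E<0$ on $\{E\le0,\ v\ne0\}$. Both have norm less than $a$ wherever they are used.

*3) High energy.* While $E\ge0$, one has $v\ne0$ and $u=u_1$. By (5),
$$B(t)\ge\frac1{t+1/B(0)},\qquad \frac{d}{dt}|v|\le-\frac{a^2}{2c_1^2}B(t).$$
Since $B\le H\le d$, the solution stays in a compact subset of $\mathcal D$ on bounded time intervals. The integral of the lower bound on $B$ diverges, so $E$ becomes negative in finite time.

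*4) Convergence.* Negative sublevel sets of $E$ are compact and forward invariant. Hence solutions remain in $\mathcal D$ forever, which with H1 proves $\mathcal D=\mathcal V_c$. By LaSalle's principle, each solution converges to some $(x^*,0)$ with $\nabla\psi(x^*)=0$.

The linearization there is $\ddot y+\frac a{2c}\dot y-\nabla^2\psi(x^*)y=0$. It is hyperbolic, and it is stable only at $x_d$. The stable manifolds of the other equilibria have measure zero. ∎

### C. Estimates in small charts

The *$\ell$-chart* at a point consists of normal coordinates with length unit $\ell$ and time unit $\sqrt{\ell/a}$. Writing the input in a smooth orthonormal frame turns (2) into
$$\ddot x=u+N(x,\dot x,u),\qquad |u|\le1,\tag{12}$$
with $N$ affine in $u$. On any fixed bounded set, the $C^2$ norm of $N$ and the deviation of the metric from the Euclidean metric are at most $\varepsilon$. Here $\varepsilon\to0$ as $\ell\to0$, uniformly for centers in a compact set.

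We always fix a horizon $T$ first and then take $\varepsilon$ small. Trajectories start with $|x|\le10$ and $|v|\le2$, and move for at most $T+4$ time units, so they stay in a fixed bounded set. Constants $C$ do not depend on $\varepsilon$.

Write $I[w](t)=\int_0^t(t-s)w(s)\,ds$. If $y(0)=\dot y(0)=0$ and $m\ge0$, then on $[0,T]$,
$$|\ddot y-w|\le C\varepsilon(|y|+|\dot y|+m)\quad\Longrightarrow\quad |y-I[w]|\le C\varepsilon I[|w|+m].\tag{13}$$
Indeed, $Y=I[|\ddot y|]$ is nondecreasing and satisfies $I[|y|+|\dot y|]\le T(T+1)Y$. For small $\varepsilon$ this gives $Y\le2I[|w|+m]$, and (13) follows.

Let $\Delta$ denote differences between two trajectories, with initial difference $\Delta\xi=(\Delta x,\Delta v)$. By (13) and Gronwall's inequality,
$$\big|\Delta\gamma(t)-\Delta x-t\Delta v-I[\Delta u](t)\big|\le C\varepsilon\big(|\Delta\xi|+I[|\Delta u|](t)\big),\tag{14}$$
$$|\Delta\gamma(t)|+|\Delta\dot\gamma(t)|\le C\Big(|\Delta\xi|+\int_0^t|\Delta u|\Big).\tag{15}$$

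Consider a $2$-Lipschitz function $\phi$ in the chart such that, for some unit vector $e$ and some $\kappa\in(0,1]$,
$$\phi(x+te)\ge\phi(x)+\kappa t,\qquad t\ge0.\tag{16}$$

**Lemma 2.** Let $T=2^{14}/\kappa^2$ and let $\varepsilon$ be small. Suppose that a trajectory starts with Riemannian speed at most $1$ and satisfies $\phi\ge s$ on $[0,T]$. Then some trajectory from the same state comes to rest by time $T+4$ and satisfies $\phi\ge s$ at all times.

*Proof.* If the trajectory has zero velocity at some time in $[0,T]$, keep it at rest from then on. Otherwise, regard its squared speed as a function of arclength, and replace this function by its running minimum. The path is unchanged. Almost everywhere, the tangential acceleration is unchanged or zero, and the normal acceleration does not increase. The traversal takes at least as long, so we may assume that the speed is at most $1$ on $[0,T]$.

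Let $G=\{t\le T/2:u(t)\cdot e\le\kappa/8\}$. The speed bound and (12) give
$$5\ge\int_0^{T/2}u\cdot e\ \ge\ \frac{\kappa T}{16}-2|G|,$$
so $|G|\ge\kappa T/64$. On $G$, add $(e-\kappa u/4)/T$ to the input. Its squared norm there is at most $1-\kappa/(4T)+2/T^2\le1$.

Put $q=I[\mathbf 1_G]/T$. By (14), $|\Delta\gamma-qe|\le(\kappa/4+C\varepsilon)q$. By (16), $\phi$ increases by at least $\kappa q/4$ at every time. Since $q(T)\ge|G|/2$, the final increase is at least $32$.

The new speed at time $T$ is at most $4$. Braking along a geodesic covers a coordinate distance of at most $16$, and so lowers $\phi$ by at most $32$. ∎

For this $T$, define
$$W(\xi)=\sup_\gamma\min_{0\le t\le T}\phi(\gamma(t)).\tag{17}$$
By (14), $W$ is Lipschitz.

**Lemma 3.** In a chart, fix a point $z$, a unit vector $\nu$, and $p,Y>0$. Consider a continuous family of $C^1$ curves starting at $z+p\nu+y$, where $y\perp\nu$ and $|y|\le Y$. Suppose each curve first meets the hyperplane $z+\nu^\perp$ transversally, after a displacement of at most $Y$ orthogonal to $\nu$. Then one of the curves passes through $z$.

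*Proof.* The crossing point $z+P(y)$ is continuous in $y$. The map $y\mapsto y-P(y)$ sends the parameter ball into itself. By Brouwer's theorem it has a fixed point, where $P(y)=0$. ∎

### D. Proof of Theorem 2

*1) A defining function.* Take $r$ small compared with the injectivity radius near $\overline{\mathcal M}$, with $\mathcal U$ being $r$-rounded. Let $Z$ be the compact set of centers of closed $r$-balls that lie in $\mathcal U$ and meet $\partial\mathcal M$. As in [11], the function $\phi=\operatorname{dist}(\cdot,Z)-r$ equals $d$ on $\overline{\mathcal M}$ and is semiconcave near $\partial\mathcal M$.

At $z\in\partial\mathcal M$, every limit of gradients of $\phi$ is the outer unit normal $\nu$ of one of these balls. The ball avoids the cone $\{x_n>\lambda|x'|\}$ near $z$, where $\lambda$ is the Lipschitz constant of $h$. Hence $\nu_n\ge(1+\lambda^2)^{-1/2}$. It follows that $\phi$ increases at a uniform rate with $x_n$ near $z$, and that $\mathcal M=\{\phi>0\}$ there.

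By compactness, one $\kappa>0$ works for all sufficiently small $\ell$ and all $\ell$-charts centered at points of $\mathcal M$ with $d\le2\ell$. In each such chart, the rescaled $\phi$ satisfies (16). Its semiconcavity constant is $O(\ell)$, which we absorb into $\varepsilon$.

*2) Properties H1 and H2.* Geodesic braking gives the lower bound in H1, and the upper bound is immediate. Replacing $\gamma(t)$ by $\gamma(\lambda t)$ gives H2.

Where $d>3\ell/2$, one has $H=\ell$. Near any other state, use the $\ell$-chart at its position. Lemma 2 gives $H=\min\{1,\max\{0,W\}\}$ in chart units. Thus $H$ is locally Lipschitz and is positive at savable states.

*3) Semiconcavity of $W$.* Let $\gamma_\pm$ start at $\xi_\pm$ with inputs $u_\pm$. A bar denotes the mean of the two, and $\Delta$ their difference. Since $|\bar u|\le1-|\Delta u|^2/8$, the input
$$u=\bar u+\tfrac18|\Delta u|^2e$$
is admissible. Let $\gamma$ be its trajectory from $\bar\xi$, and put $y=\gamma-\bar\gamma$ and $q=I[|\Delta u|^2]/8$. Taylor's formula for $N$ gives
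$$\big|\ddot y-\tfrac18|\Delta u|^2e\big|\le C\varepsilon\big(|y|+|\dot y|+|\Delta\gamma|^2+|\Delta\dot\gamma|^2+|\Delta u|^2\big).$$
By (14), (15) and the Cauchy–Schwarz inequality, at every $t\le T$,
$$|\Delta\gamma|^2+I\big[|\Delta\gamma|^2+|\Delta\dot\gamma|^2\big]\le C(|\Delta\xi|^2+q).$$
Therefore (13) gives $|y-qe|\le C\varepsilon(|\Delta\xi|^2+q)$. Using (16) and the semiconcavity of $\phi$,
$$\phi(\gamma)\ge\tfrac12\big(\phi(\gamma_+)+\phi(\gamma_-)\big)+(\kappa-C\varepsilon)q-C|\Delta\xi|^2.$$
For small $\ell$, the middle term is nonnegative. Taking minima over time and suprema over $u_\pm$ shows that $W$ is semiconcave. Hence so is $H$ on $\{H>0\}$.

*4) Property H3.* For small $t>0$, choose a trajectory from $\xi$ with $\inf d\ge H(\xi)-t^2$. Its state $\xi_t$ at time $t$ satisfies $H(\xi_t)\ge H(\xi)-t^2$. Moreover, $\xi_t=\xi+tf(\xi,u_t)+O(t^2)$, where $u_t$ is the mean input.

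Let $u$ be a limit point of $u_t$ as $t\to0$. The directional derivative of $H$ along $f(\xi,u)$ is nonnegative, and by semiconcavity it equals $H_\circ$. Theorem 1 completes the proof. ∎

### E. Proof of Theorem 3

Choose $c_1>c$ and $s_0>0$ with $c_1^2<a\min\{2r,R-2s_0\}$. We show that $\min\{s_0,\hat H\}$ is an exact barrier.

The signed distance is $1$-Lipschitz. This gives the bounds in H1 and shows that every minimizer $t^*$ in (9) is at most $|v|/a$. Every trajectory satisfies $|\gamma(t)-x-tv|\le at^2/2$, so $\hat H\ge\bar d(\gamma(t^*))$. Thus $\hat H>0$ at savable states. Rescaling $t$ gives H2.

Suppose $0<\hat H<2s_0$, and put $y=x+t^*v$. Then $-r<\bar d(y)<2s_0$. The two ball conditions make $\bar d$ continuously differentiable on $\{-r<\bar d<R\}$. With $\nu=\nabla\bar d(y)$, minimality gives $\nu\cdot v+at^*\ge0$, with equality if $t^*>0$.

Put $\varrho=R-\bar d(y)$. The $R$-ball centered at $y+\varrho\nu$ lies in $\overline{\mathcal M}$, so
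$$\bar d(y+sv)\ge R-|sv-\varrho\nu|\ge\bar d(y)+s\,\nu\cdot v-\frac{s^2|v|^2}{2\varrho}.$$
At any $t^*+s\ge0$, the objective in (9) therefore exceeds $\hat H$ by at least $s^2(a-|v|^2/\varrho)/2$. Hence $t^*$ is unique.

By Danskin's theorem [10], $\hat H$ is $C^1$ near this state, with gradient $(\nu,t^*\nu)$. The input $u=a\nu$ gives $\frac d{dt}\hat H=\nu\cdot v+at^*\ge0$. This proves H3, and Theorem 1 applies. ∎

### F. Proof of Theorem 4

Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose a continuous strategy exists on $\mathcal V_c$. We use $\ell$-charts centered at boundary points, with $\ell$ small and $a\ell\le c^2$.

*1) There is no salient point.* Suppose the center is salient. Let $\nu$ be the unit bisector of $\nu_\pm$, and put $\alpha=\nu\cdot\nu_\pm\in(0,1)$. Fix $p\in(\alpha/8,1/8)$, and consider the states
$$x=p\nu+y,\qquad v=-\nu/2,\qquad y\perp\nu,\quad|y|\le1.$$
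Choose a sign with $\nu_\pm\cdot y\ge0$. Apply $u=\nu_\pm$ until $\nu_\pm\cdot\dot\gamma=0$, and then brake. Throughout this maneuver,
$$\nu_\pm\cdot\gamma\ge\alpha p-\alpha^2/8-C\varepsilon.$$
Since $\alpha p>\alpha^2/8$, all these states are savable for small $\ell$.

However, every input gives $\nu\cdot\dot\gamma\le-\frac12+(1+\varepsilon)t$. Since $p<1/8$, every trajectory crosses $\nu^\perp$ transversally before time $1/2$. By Lemma 3, the strategy sends one state through the center, a contradiction.

It remains to prove roundedness near a blunt point. There, take $\phi=x_n-h(x')$, where $h$ has Lipschitz constant $\lambda<1$, and define $W$ by (17) with $\kappa=1$.

*2) Barely savable states.* For $|v|\le3/4$, braking gives $\phi-1\le W\le\phi$. By (14), $W$ increases with $x_n$ at rate at least $1/2$.

Fix $\eta\in(0,1)$ and $y_0\in\mathbb R^{n-1}$ with $|y_0|\le1$. For $|y-y_0|\le1$ and $|v|\le3/4$, there is a unique $x_n\in[h(y),h(y)+2]$ such that $W((y,x_n),v)=\eta$. It depends continuously on $(y,v)$, and Lemma 2 shows that these states are savable.

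The strategy gives a compact family of trajectories with $\phi>0$ on $[0,\tau]$, where $\tau=1/2$. Replace each input by its means over a fine time grid. Since (12) is affine in $u$, this changes the trajectories uniformly little and preserves $\phi>0$. Integration by parts shows that the new inputs depend continuously on $(y,v)$.

*3) Pointing the inputs upward.* Replace each input value $u$ by $(w,\sqrt{1-|w|^2})$, where $w$ is the projection of $u'$ onto the ball of radius $1/\sqrt2$. The change satisfies $\Delta u_n\ge|\Delta u'|$, because $|u'|+u_n\le\sqrt2$. By (14), $\phi$ increases by at least
$$\big((1-\lambda)/\sqrt2-C\varepsilon\big)I[|\Delta u|]\ge0.$$
We now have a continuous family with $\phi>0$ and $u_n-\lambda|u'|\ge(1-\lambda)/\sqrt2$.

*4) Forcing a stop above $y_0$.* The continuous map
$$(y,v)\longmapsto\big(y_0+y-\gamma(\tau)',\ v-\dot\gamma(\tau)\big)$$
sends the parameter set into itself. Indeed, $|y-\gamma(\tau)'|\le\frac38+\frac{1+\varepsilon}8$ and $|v-\dot\gamma(\tau)|\le\frac{1+\varepsilon}2$. By Brouwer's theorem, one trajectory satisfies
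$$\gamma(\tau)'=y_0,\qquad\dot\gamma(\tau)=0,\qquad\gamma_n(\tau)>h(y_0).$$

*5) A supporting paraboloid.* Keep the initial state of this trajectory, and replace $w(t)$ by $w(t)+\beta$ in both components of its input. Call the result $\gamma_\beta$. For small $\beta\in\mathbb R^{n-1}$,
$$(\ddot\gamma_\beta)_n-\lambda|(\ddot\gamma_\beta)'|\ge\frac{1-\lambda}2,\qquad|\dot\gamma_\beta(\tau)|\le C|\beta|.$$
Here and below, constants are independent of $\eta$ and $y_0$. Integrating backward from $\tau$ gives
$$\phi(\gamma_\beta(t))-\phi(\gamma_\beta(\tau))\ge-C|\beta|(\tau-t)+\frac{1-\lambda}4(\tau-t)^2\ge-C|\beta|^2.$$
Braking after time $\tau$ costs at most $C|\beta|^2$ as well. Since $W=\eta$ at the initial state,
$$\phi(\gamma_\beta(\tau))\le\eta+C|\beta|^2.\tag{18}$$

Smooth dependence on $\beta$ gives $\gamma_\beta(\tau)=\gamma(\tau)+\Lambda\beta+O(|\beta|^2)$ with $\Lambda$ bounded. By (14), the first $n-1$ rows of $\Lambda$ form an invertible matrix $\Lambda'=\frac{\tau^2}2\mathrm{Id}+O(\varepsilon)$. With $\zeta=\Lambda'\beta$, inequality (18) becomes
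$$h(y_0+\zeta)\ge h(y_0)+p_\eta\cdot\zeta-C|\zeta|^2-\eta$$
on a fixed ball, with $|p_\eta|\le C$. Let $\eta\to0$ along a subsequence on which $p_\eta$ converges.

Thus a paraboloid of uniformly bounded slope and curvature touches $h$ from below at every $y_0$. The region beneath it contains a geodesic ball through $(y_0,h(y_0))$ whose radius is independent of $y_0$. Compactness of $\partial\mathcal M$ shows that $\mathcal U$ is rounded. ∎

### G. Proof of Theorem 5

Fix a unit vector $\nu$. Let $z\in\mathcal O$ and $u^*\in\mathcal A$ maximize the inner product with $\nu$, and put $v=-\tau u^*$. Suppose that $|x-z|\le4La_+$ and that, for some $p\ne0$,
$$p\cdot x>\sigma_{\mathcal O}(p)+L\,\frac{\max\{p\cdot u^*,0\}^2}{\sigma_{\mathcal A}(p)}.\tag{19}$$
This is the half-space braking condition used, for example, in [6]. Apply an input maximizing $p\cdot u$ until $p\cdot\dot\gamma\ge0$, and then brake along a line.

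The first phase lasts at most $\tau$ and covers at most $3La_+$. The second covers at most $4La_+^2/a_-$. The trajectory avoids $\mathcal O$ by (19), and it avoids the rest of $\mathcal U$ by the separation hypothesis. Hence $(x,v)$ is savable.

Consider the disk
$$x=z+L\sigma_{\mathcal A}(\nu)\nu+y,\qquad y\perp\nu,\quad|y|\le3La_+.$$
If each of its points satisfied (19) for some $p$, the same would hold after lowering the disk slightly along $\nu$. Every trajectory has $\nu\cdot\dot\gamma\le(t-\tau)\sigma_{\mathcal A}(\nu)$. From the lowered disk, it therefore crosses $z+\nu^\perp$ transversally before time $\tau$, having moved at most $3La_+$. Since $|v|<c_*$, Lemma 3 gives a contradiction.

Some $x$ in the original disk thus violates (19) for every $p$, with equality at $p=\nu$. Put $F=\sigma_{\mathcal O}-L\sigma_{\mathcal A}$. For $|p-\nu|<a_-/a_+$ one has $p\cdot u^*>0$, and rearranging gives
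$$F(p)\ge p\cdot(x-2Lu^*)-L\,\frac{(\sigma_{\mathcal A}(p)-p\cdot u^*)^2}{\sigma_{\mathcal A}(p)},$$
again with equality at $\nu$. The last term is $O(|p-\nu|^2)$ uniformly in $\nu$. It is $o(|p-\nu|^2)$ if $\sigma_{\mathcal A}$ is differentiable at $\nu$.

By homogeneity, $F$ is locally semiconvex away from the origin, so its distributional Hessian is a measure with nonnegative singular part. The $o(|p-\nu|^2)$ estimate and Alexandrov's theorem show that the absolutely continuous part is also nonnegative.

Hence $F$ is convex on segments that avoid the origin, and on all segments by continuity. Being convex and homogeneous, $F$ is the support function of a compact convex set $\mathcal K$ [14]. This proves (10). ∎

### H. Proof of Proposition 2

Use the $r$-chart at the center of a cap. The cap is the unit ball, and (12) depends smoothly on $r$, with $N=0$ at $r=0$. The speed $\sqrt{2ar}$ becomes $\sqrt2$.

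*1) Upper bound.* Fix $L\in(1,2)$, a number $X\in(2\sqrt L,1+L)$ and a unit vector $\nu$. Consider $x=X\nu+y$ and $v=-\sqrt{2L}\,\nu$, where $y\perp\nu$ and $|y|\le2L$.

Choose a unit vector $p$ with $p\cdot\nu=X/(2L)$ and $p\cdot y\ge0$. Half-space braking along $p$ keeps $p\cdot\gamma\ge X^2/(4L)-C\varepsilon>1$, so these states are savable. Since $X-1<L$, Lemma 3 applies with $z=\nu$. Thus $c_*\le\sqrt{2L}+o(1)$ in chart units, and $L$ can be taken arbitrarily close to $1$.

*2) Lower bound.* Fix $c_1<\sqrt2$. For $1<|x|<5$, define
$$D(t,\xi)=\max_\gamma|\gamma(t)|-1,\qquad\hat H(\xi)=\min_{0\le t\le2}D(t,\xi).$$
Braking gives $\hat H\ge d-|v|^2/2$. Hence $H=\min\{1,\hat H\}$ equals $1$ for $|x|\ge3$, and we extend it by $1$ away from the caps. It is locally Lipschitz and satisfies H1. Time rescaling gives $D(t,x,\lambda v)\ge D(\lambda t,x,v)$, and hence H2.

As $r\to0$, $D$ converges uniformly to $D_0=|x+tv|+t^2/2-1$. This function is strongly convex in $t$, with minimizer $t_0\le|v|$. Since $c_1^2<2$, there is $\delta>0$ with the following property. For small $r$ and $\hat H>0$, all minimizers of $D$ lie in an interval about $t_0$ on which $|x+tv|\ge\delta$.

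We show that $D$ is smooth on that region. Write time as $ts$ with $s\in[0,1]$. The derivative of the endpoint with respect to the input is
$$\delta u\longmapsto t^2\int_0^1(1-s)K(s)\,\delta u(s)\,ds.$$
Here $K(s)$ is the mean over $[s,1]$ of the velocity block of the linearized flow from $s$, multiplied by the input matrix. It depends smoothly on $(u,t,\xi,r)$, including at $t=0$, and it is the identity at $r=0$. For $t>0$, every maximizing input satisfies
$$u(s)=\frac{K(s)^\top\gamma(t)}{|K(s)^\top\gamma(t)|}.\tag{20}$$

At $r=0$, the unique maximizer is $u\equiv(x+tv)/|x+tv|$. There the derivative of the right side of (20) with respect to $u\in C([0,1])$ has norm
$$\frac{t^2/2}{|x+tv|+t^2/2}<1.$$
For small $r$, every maximizing endpoint is near the flat one, so by (20) its input is uniformly near the flat input. The implicit function theorem shows that the maximizer is unique and that $D$ is smooth in $(t,\xi,r)$.

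Consequently, $\partial_t^2D\ge1/2$ there. The minimizer $t^*$ is unique, and $\hat H$ is $C^1$ with gradient $\partial_\xi D$.

If $t^*>0$, then $D(t^*-t,\xi(t))$ is constant along the maximizing trajectory, so $\partial_\xi D\cdot f=\partial_tD=0$. If $t^*=0$, then $\partial_\xi D\cdot f=\partial_tD\ge0$ for every input. This proves H3, and Theorem 1 applies. ∎
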